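\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\negl}{O(t^{-\infty})}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\allowdisplaybreaks

\begin{document}
\title{\bf Limit theorems for random points in a rotated simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a uniform random point in the centered standard simplex, the $\ell_q$-norm is asymptotically Gaussian if $1\le q<\infty$ and asymptotically Gumbel if $q=\infty$. We show that for every $q\neq2$ this fails for other orientations of the simplex, and we describe all limit laws that arise from regular simplices with $n$ vertices in $\R^n$ as $n\to\infty$ along subsequences. For fixed finite $q$ they are, up to location and scale, the sums of a standard Gaussian and an independent series of centered exponentials whose coefficients range over a closed ball in $\ell_2$. The radius is not computed, but it is finite and vanishes only for $q=2$. For $q=\infty$ they are exactly the laws $G$ for which $-\log G$ is completely monotone on the interior of $\{G>0\}$. These include all Fr\'echet laws.
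\end{abstract}

\section{Introduction and main results}

A basic task in high-dimensional probability is to find the fluctuations of a norm of a point drawn uniformly from a convex body. For $\ell_p^n$-balls this was done by Schmuckenschl\"ager \cite{S} and by Kabluchko, Prochno and Th\"ale \cite{KPT}. For finite $p$, the $\ell_q$-norm is asymptotically Gaussian when $q\ne p$ is finite, and the maximum norm is asymptotically Gumbel. Baci, Kabluchko, Prochno, Sonnleitner and Th\"ale \cite{BKPST} found the same two laws for the regular simplex, the extremal body in the sharp thin-shell inequality \cite{CK}.

The simplex of \cite{BKPST} is in one particular position. There the coordinates of a random point are centered uniform spacings, and results on spacings \cite{D,M} apply. A regular simplex has many other positions, and for $q\neq2$ the $\ell_q$-norm distinguishes between them. The closest results we know in this direction treat either linear functionals \cite{GV,MM} or the discrete Fourier transform of a vector with independent coordinates. In the latter case one again finds Gaussian limits for sums of nonlinear functions \cite{FS} and a Gumbel limit for the maximum \cite{DM}. This might suggest that the position does not matter. In this work we show that it does, and we determine what remains of the two limit theorems when the position is arbitrary.

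Let $E_1,E_2,\dots$ be independent standard exponential variables, and let $N$ be a standard Gaussian variable independent of them. Put $X_i=E_i-1$, $X=(X_1,\dots,X_n)$ and $\bar E=\frac1n\sum_{i\le n}E_i$. Let $\one=(1,\dots,1)\in\R^n$, and let $P$ be the orthogonal projection onto $\one^\perp$. Then
\[
Z_n:=\frac{PX}{n\bar E}
\]
is uniform in $\conv\{e_1,\dots,e_n\}-\one/n$. For $1\le q<\infty$ set
\[
\mu_q:=\Ex|X_1|^q,\qquad \sigma_q^2:=\frac{\mu_{2q}-\mu_q^2-((q+1)\mu_q-1)^2}{q^2\mu_q^2}.
\]
It is shown in \cite{BKPST} that $\sqrt n\,(n^{1-1/q}\mu_q^{-1/q}\|Z_n\|_q-1)$ converges in law to $\sigma_qN$, with Kolmogorov distance $O(n^{-1/2}\log n)$, and that $n\|Z_n\|_\infty-\log n+1$ converges to the Gumbel law.

Up to scale, a uniform point in any centered regular simplex with $n$ vertices in $\R^n$, or in $\R^{n-1}\subset\R^n$, has the law of $UZ_n$ for some $U\in O(n)$. Our first result is that the central limit theorem already fails for the usual full-dimensional regular simplex
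\[
T_{n-1}:=\conv\Big\{e_1,\dots,e_{n-1},\frac{e_1+\dots+e_{n-1}}{\sqrt n-1}\Big\}\subset\R^{n-1}.
\]

\begin{thmalpha}\label{A}
Let $1\le q<\infty$, and let $Z_n'$ be a uniform point in $T_{n-1}$ minus the centroid. Then
\[
\sqrt n\,\big(n^{1-1/q}\mu_q^{-1/q}\|Z_n'\|_q-1\big)\xrightarrow[n\to\infty]{d}\sigma_qN+\frac{\mu_q-1}{q\mu_q}\,(E_1-1).
\]
The limit is Gaussian only for $q=2$.
\end{thmalpha}

For $q=1$ the limit is $\sqrt{2e-5}\,N-(e/2-1)(E_1-1)$. Thus one of the $n$ barycentric coordinates carries a fixed share of the fluctuations.

The next theorem shows that such linear terms are the only obstruction to normality. For $U\in O(n)$ and $1\le q<\infty$ put
\[
F:=\|UPX\|_q^q,\qquad m:=\Ex F/n,\qquad b:=\Ex[FX],\qquad R:=F-nm-\langle b,X\rangle .
\]
So $R$ is the part of $F$ orthogonal to the affine functions of $X$. Define
\[
\alpha(U):=\frac{Pb}{qm\sqrt n},\qquad \sigma(U):=\frac{(\Ex R^2)^{1/2}}{qm\sqrt n},\qquad
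W_U:=\sqrt n\,\big(n^{1-1/q}m^{-1/q}\|UZ_n\|_q-1\big).
\]

\begin{thmalpha}\label{B}
Let $1\le q<\infty$. There are $c_q,C_q\in(0,\infty)$ such that, for all $n\ge2$ and $U\in O(n)$, we have $c_q\le\sigma(U)\le C_q$, $\|\alpha(U)\|_2\le C_q$ and
\[
\sup_{x\in\R}\Big|\Pro[W_U\le x]-\Pro\big[\sigma(U)N+\langle\alpha(U),X\rangle\le x\big]\Big|\le
\begin{cases}C_q\,n^{-1/2}&: q\ge2,\\ C_q\,n^{-1/14}&: 1\le q<2.\end{cases}
\]
\end{thmalpha}

Call a non-degenerate law an \emph{$\ell_q$-limit law} if it is the weak limit of $(\|U_nZ_n\|_q-z_n)/\gamma_n$ along some sequence of dimensions $n\to\infty$, for some $U_n\in O(n)$, $z_n\in\R$ and $\gamma_n>0$. Our two main results describe these laws.

\begin{thmalpha}\label{C}
Let $1\le q<\infty$. There is $\rho_q\in[0,\infty)$ such that the $\ell_q$-limit laws are, up to increasing affine maps, exactly the laws of
\[
N+\sum_{k\ge1}a_k(E_k-1),\qquad \sum_{k\ge1}a_k^2\le\rho_q^2 .
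\]
We have $\rho_2=0$, and $\rho_q\ge|\mu_q-1|/(q\mu_q\sigma_q)>0$ for $q\ne2$. For a given sequence $(U_n)$, some affine normalization of $\|U_nZ_n\|_q$ converges in law to $N$ if and only if $\|\alpha(U_n)\|_\infty\to0$.
\end{thmalpha}

Recall that a smooth function $L$ on an open interval is completely monotone if $(-1)^kL^{(k)}\ge0$ for all $k\ge0$.

\begin{thmalpha}\label{D}
A non-degenerate distribution function $G$ is an $\ell_\infty$-limit law if and only if $-\log G$ is completely monotone on $(x_*,\infty)$, where $x_*:=\inf\{x:G(x)>0\}$.
\end{thmalpha}

The difficulty in Theorems \ref{B}--\ref{D} is that nothing is assumed about $U$. The coordinates of $UX$ need not be independent, identically distributed or nearly Gaussian, and their large values can occur in clusters.

The proof of Theorem \ref{B} follows the idea of second order Poincar\'e inequalities, due to Chatterjee \cite{C} and developed in \cite{NPR}. We combine it with the use of Stein's equation to prove asymptotic independence, due to Pimentel \cite{P} and Tudor \cite{T}. For Theorem \ref{D} we use dependency neighbourhoods and declumping, as in the Chen--Stein method \cite{AGG}. No dependency graph is given here, so we build the neighbourhoods from exponential tilts.

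Section \ref{sec:prelim} collects the tools, and Section \ref{sec:proofs} contains the four proofs. Section \ref{sec:comp} compares the results with those for the standard position.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for moment norms, $\Phi$ for the distribution function of $N$, and $E=X+\one$. The positive constants $c,C$ may change from line to line. They may depend on $q$, on the order of a moment and on parameters declared fixed, but never on $n$ or $U$. We take $n$ large whenever needed.

Let $h(z)=-\log(1-z)-z$ for $z<1$ and $h(z)=\infty$ otherwise. Then
\[
\psi(\theta):=\log\Ex e^{\langle\theta,X\rangle}=\sum_ih(\theta_i).
\]
We have $0\le h(z)\le z^2$ for $z\le1/2$, and $h(z)\ge z^2/2$ for $z\ge0$. In particular,
\begin{equation}\label{tail}
\Pro\big[|\langle\theta,X\rangle|>y|\theta|\big]\le3e^{-y/2},\qquad y\ge0 .
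\end{equation}

\subsection{Log-concavity, covariances and Poincar\'e inequalities}

Linear images of $X$ are log-concave. We use the following density bounds.

\begin{lemma}[{\cite[Section 5]{LV}}]\label{lc}
A log-concave density on $\R$ or $\R^2$ with covariance $\Sigma$ is bounded by $C(\det\Sigma)^{-1/2}$. A log-concave density $g$ on $\R$ with mean $0$ and variance $1$ satisfies $g\ge c$ on $[-c,c]$.
\end{lemma}

In the second case, the two bounds and the concavity of $\log g$ give
\begin{equation}\label{lip}
|g(y)/g(0)-1|\le C|y|,\qquad y\in\R .
\end{equation}

Realize $E_i=|\zeta_i|^2$, where $\zeta_i,\zeta_i'$ ($i\le n$) are independent standard complex Gaussians. For $0\le r<1$ put
\[
\zeta_i^r=r\zeta_i+\sqrt{1-r^2}\,\zeta_i',\qquad E_i^r=|\zeta_i^r|^2,\qquad \omega_i=\omega_i^r=\operatorname{Re}(\zeta_i\overline{\zeta_i^r}).
\]
Note that $(E,E^r,\omega)$ and $(E^r,E,\omega)$ have the same law. In this subsection all functions are locally Lipschitz with gradients of polynomial growth. The Gaussian covariance formula (see, e.g., \cite[Lemma 5.3]{C}), applied in the variables $\zeta_i$, reads
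\begin{equation}\label{cov}
\Cov(\phi_1(E),\phi_2(E))=\Ex\,\Gamma(\phi_1,\phi_2),\qquad
\Gamma(\phi_1,\phi_2):=2\int_0^1\sum_i\omega_i\,\partial_i\phi_1(E)\,\partial_i\phi_2(E^r)\,dr .
\end{equation}
Linear combinations of the $\omega_i$ are quadratic polynomials in Gaussians. By hypercontractivity, their $L^p$-norms are at most $C$ times their $L^2$-norms.

The vector $E$ satisfies the Poincar\'e inequality $\Var\phi(E)\le4\Ex|\nabla\phi(E)|^2$, see \cite{BL}. We need an extension, which we prove by the polar decomposition used in \cite{Bo}.

\begin{lemma}\label{poinc}
Let $2\le p<\infty$, $0\le r<1$ and $\phi=\phi(E,E^r,\omega)$. Then $\|\phi-\Ex\phi\|_{L^p}\le C\,\||\nabla\phi|\|_{L^p}$, where the gradient is taken in all $3n$ variables and $C$ depends only on $p$.
\end{lemma}

\begin{proof}
The Hopf vector $H=(|\zeta_i|^2-|\zeta_i'|^2,\,2\zeta_i\overline{\zeta_i'})\in\R^3$ has length $|\zeta_i|^2+|\zeta_i'|^2$ and an independent uniform direction $\vartheta\in S^2$. The length has Poincar\'e constant at most $8$, and the direction has constant $1/2$. Hence, by Cauchy--Schwarz,
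\[
\Var\phi(H)=\Ex\Var(\phi\mid\vartheta)+\Var\Ex[\phi\mid\vartheta]\le\big(8+\tfrac12\Ex|H|^2\big)\Ex|\nabla\phi(H)|^2 .
\]
The triple $(E_i,E_i^r,\omega_i)$ is a linear function of $(|H|,H)$ with bounded coefficients, and thus a Lipschitz image of $H$. Tensorization gives the case $p=2$. For $p>2$, subtract a median from $\phi$, apply the case $p=2$ to $\operatorname{sign}(\phi)|\phi|^{p/2}$, and use H\"older's inequality.
\end{proof}

\section{The proofs}\label{sec:proofs}

In the first three subsections $q<\infty$ and $f(y)=|y|^q$. The matrix $V=UP$ has rows $v_j$ with $|v_j|^2=1-w_j^2$, where $w=U\one/\sqrt n$ is a unit vector. Therefore
\begin{equation}\label{V}
\|V\|_{\rm op}\le1,\qquad |v_j|^2\ge1/2\ \text{ for all but at most one } j .
\end{equation}
We call $j$ \emph{regular} if $|v_j|^2\ge1/2$. With $Y=VX$ we have $F=\sum_jf(Y_j)$. By Lemma \ref{lc}, for regular $j$ the density of $Y_j$ is at most $C$, and it is at least $c$ on $[-c,c]$.

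\subsection{Proof of the non-central limit theorem}

We first compute the effect of a random shift in a fixed direction.

\begin{lemma}\label{shift}
For each $n$, let $V$ be any $n\times n$ matrix satisfying \eqref{V}, let $Y=VX$, and let $d\in\R^n$ with $|d|\le1$. Let $\tau=\tau_n$ be a tight sequence of random variables, possibly depending on $X$. Then
\[
\Delta(\tau):=\sum_j\big(f(Y_j+\tau d_j)-f(Y_j)-\tau d_j\,\Ex f'(Y_j)\big)=o_\Pro(\sqrt n).
\]
\end{lemma}

\begin{proof}
Fix $T>0$. For regular $j$ and $|z|\le T$,
\[
\Ex|f'(Y_j+z)-f'(Y_j)|^k\le C|z|,\qquad k=1,2 .
\]
For $q\ge2$ this follows from the mean value theorem. For $q<2$, the measure $f''$ is finite on $[-1,1]$ and has bounded density elsewhere, while $Y_j$ has bounded density. This gives $k=1$, and $k=2$ follows because the difference is bounded.

Consequently $\Ex\Delta(\pm T)=O(1)$, and the Poincar\'e inequality gives $\Var\Delta(\pm T)\le C(1+\sum_j|d_j|)\le C\sqrt n$. Since $\Delta$ is convex and $\Delta(0)=0$, we have $\sup_{|\tau|\le T}|\Delta(\tau)|\le\max_\pm|\Delta(\pm T)|=o_\Pro(\sqrt n)$. Tightness finishes the proof.
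\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Let $U$ be the reflection exchanging $e_n$ and $\one/\sqrt n$. For $z\perp\one$ we have $(Uz)_n=0$ and $(Uz)_j=z_j+z_n/(\sqrt n-1)$ for $j<n$. Hence $UZ_n$ has the law of $Z_n'$. With $\bar X=\bar E-1$,
\[
F=\sum_{j<n}f\big(X_j+\tau/\sqrt n\big),\qquad \tau=X_n-\sqrt n\,\bar X+o_\Pro(1).
\]
Integration by parts gives $\Ex f'(X_1)=\mu_q-1$ and $\Cov(X_1,f(X_1))=\Ex[E_1f'(X_1)]=(q+1)\mu_q-1$. Lemma \ref{shift}, applied to the identity matrix and $d=(1,\dots,1,0)/\sqrt n$, yields
\[
F=\sum_{j<n}f(X_j)+(\mu_q-1)\sqrt n\,\tau+o_\Pro(\sqrt n).
\]
The variable in the theorem is $\sqrt n\,((F/(n\mu_q))^{1/q}/\bar E-1)$. By linearization it equals
\[
\frac1{q\mu_q\sqrt n}\sum_{j<n}\Big(f(X_j)-\mu_q-\big((q+1)\mu_q-1\big)X_j\Big)+\frac{\mu_q-1}{q\mu_q}X_n+o_\Pro(1).
\]
The first term is independent of $X_n$ and converges in law to $\sigma_qN$. Finally, $\mu_q^{1/q}$ is strictly increasing in $q$ and $\mu_2=1$, so the third cumulant of the limit vanishes only for $q=2$.
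\end{proof}

\subsection{Proof of the Berry--Esseen bound}

For $q\ge2$ put $\tilde f=f$ and $B=1$. For $q<2$ put $\tilde f(y)=(y^2+\delta^2)^{q/2}$ and $B=1/\delta$, where $0<\delta\le1$. In both cases $\tilde f\in C^2$ and $0\le\tilde f''(y)\le CB(1+|y|)^q$. Define $\tilde F,\tilde b,\tilde R$ as before, with $\tilde f$ in place of $f$. For $q<2$ we have $|f'(y)-\tilde f'(y)|\le2\min\{1,\delta/|y|\}$. Together with \eqref{V} and the density bound this gives
\begin{equation}\label{smooth}
\Ex(R-\tilde R)^2\le\Var(F-\tilde F)\le4\Ex|\nabla(F-\tilde F)|^2\le C(n\delta+1).
\end{equation}

\begin{lemma}\label{size}
We have $c\le m\le C$, $\|F-\Ex F\|_{L^4}\le C\sqrt n$, $Pb=b-qm\one$ and $\Ex R^2\ge cn$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{tail} and the density bound. The second follows from Lemma \ref{poinc}, since $|\nabla F|^2\le\sum_jf'(Y_j)^2$. Integration by parts gives $b_i=\Ex[E_i\partial_iF]$. As $PX=PE$, the function $F$ is $q$-homogeneous in $E$. Thus $\sum_ib_i=qmn$, which is the third claim.

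The variable $Q=\sum_i(E_i^2-4E_i+2)$ is orthogonal to the affine functions of $X$, and $\Ex Q^2=4n$. Integrating by parts twice gives
\[
\Ex[\tilde FQ]=\sum_{i,j}v_{ji}^2\,\Ex[E_i^2\tilde f''(Y_j)].
\]
All terms are non-negative. For regular $j$ and a small absolute constant $c_0$, the lack of memory of $E_i$ gives
\[
\Ex[E_i^2\tilde f''(Y_j)]\ge c_0^2e^{-c_0}\,\Ex\tilde f''(Y_j+c_0v_{ji})\ge c\big(\tilde f'(c_0)-\tilde f'(-c_0)\big).
\]
If $q<2$, let $\delta\to0$ with $n$ fixed. We obtain $\Ex[RQ]=\Ex[FQ]\ge cn$, and Cauchy--Schwarz gives the last claim.
\end{proof}

\begin{lemma}\label{gamma}
For all $i\le n$, $\theta\in\R^n$ and $2\le p<\infty$,
\[
\|\partial_i\tilde R\|_{L^p}\le CB,\qquad
\|\Gamma(\langle\theta,X\rangle,\tilde R)\|_{L^2}\le CB|\theta|,\qquad
\|\Gamma(\tilde R,\tilde R)-\Ex\tilde R^2\|_{L^2}\le CB^2\sqrt n .
\]
\end{lemma}

\begin{proof}
The Hessian of $\tilde R$ is $V^T\operatorname{diag}(\tilde f''(Y_j))V$. By the Minkowski and H\"older inequalities, every random vector $\xi$ satisfies
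\begin{equation}\label{hess}
\big\||\nabla^2\tilde R\,\xi|\big\|_{L^p}^2\le CB^2\sum_j\|\langle v_j,\xi\rangle\|_{L^{2p}}^2,
\end{equation}
whether the Hessian is evaluated at $E$ or at $E^r$.

Taking $\xi=e_i$ and using Lemma \ref{poinc}, we get $\|\partial_i\tilde F-\Ex\partial_i\tilde F\|_{L^p}\le CB$. Moreover, $\partial_i\tilde R=\partial_i\tilde F-\tilde b_i$ and $\tilde b_i-\Ex\partial_i\tilde F=\Cov(E_i,\partial_i\tilde F)$. This proves the first bound.

Fix $r$ and let $Q_\theta=\sum_i\theta_i\omega_i\,\partial_i\tilde R(E^r)$. Its gradient in $\omega$ is $(\theta_i\partial_i\tilde R(E^r))_i$, and its gradient in $E^r$ is $\nabla^2\tilde R(E^r)\xi$ with $\xi=(\theta_i\omega_i)_i$. Hypercontractivity gives $\sum_j\|\langle v_j,\xi\rangle\|_{L^8}^2\le C\Ex|\xi|^2\le C|\theta|^2$. So the first bound, \eqref{hess} and Lemma \ref{poinc} yield
\begin{equation}\label{Q}
\|Q_\theta-\Ex Q_\theta\|_{L^4}\le CB|\theta| .
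\end{equation}
Now $\Gamma(\langle\theta,X\rangle,\tilde R)=2\int_0^1Q_\theta\,dr$ has mean $\Cov(\langle\theta,X\rangle,\tilde R)=0$. The second bound follows.

Finally, consider $\sum_i\omega_i\,\partial_i\tilde R(E)\,\partial_i\tilde R(E^r)$. Its gradient in $\omega$ has mean square at most $CB^4n$. Its gradient in $E$ is $\nabla^2\tilde R(E)\xi$, where now $\xi=(\omega_i\partial_i\tilde R(E^r))_i$. Since $\langle v_j,\xi\rangle=Q_{v_j}$, \eqref{Q} gives
\[
\sum_j\|\langle v_j,\xi\rangle\|_{L^4}^2\le CB^2n+2|V\Ex\xi|^2\le CB^2n .
\]
By \eqref{hess}, this gradient also has mean square at most $CB^4n$. By symmetry, so does the gradient in $E^r$. Lemma \ref{poinc}, integration over $r$ and \eqref{cov} give the third bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
The bounds on $\sigma=\sigma(U)$ and $\alpha=\alpha(U)$ follow from Lemma \ref{size} and $\Var F=|b|^2+\Ex R^2$. By Chebyshev's inequality, $\Pro[|\sigma N+\langle\alpha,X\rangle|\ge n^{1/4}]\le Cn^{-1/2}$. By monotonicity it therefore suffices to treat $|x|\le n^{1/4}$. For such $x$,
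\[
\{W_U\le x\}=\{R\le D\},\qquad D:=nm\big((1+x/\sqrt n)^q\bar E^q-1\big)-\langle b,X\rangle .
\]
Since $\nabla D=qm(1+x/\sqrt n)^q\bar E^{q-1}\one-b$, Lemma \ref{gamma} gives $\Ex|\Gamma(D,\tilde R)|\le CB\sqrt n$.

Take $\delta=n^{-3/14}$, and put $s^2=\Ex R^2$ and $\tilde s^2=\Ex\tilde R^2$. By Lemma \ref{size} and \eqref{smooth}, both are at least $cn$. The function
\[
g(y,z)=\sqrt{2\pi}\,e^{y^2/2}\,\Phi(\min\{y,z\})\,\big(1-\Phi(\max\{y,z\})\big)
\]
solves Stein's equation $\partial_yg-yg=1_{\{y\le z\}}-\Phi(z)$ for $y\ne z$, and $|\partial_yg|\le1$ by \cite[Lemma 2.3]{CGS}. Also $|\partial_zg|\le1$, because $\Phi/\Phi'$ is increasing and $g(y,z)=g(-y,-z)$. For a constant $\ell$, apply \eqref{cov} to $g(\tilde R/\tilde s,(D+\ell)/\tilde s)$ and $\tilde R$. This gives
\[
\Big|\Pro[\tilde R\le D+\ell]-\Ex\,\Phi\Big(\frac{D+\ell}{\tilde s}\Big)\Big|
\le\frac{\Ex|\Gamma(\tilde R,\tilde R)-\tilde s^2|+\Ex|\Gamma(D,\tilde R)|}{\tilde s^2}\le\frac{CB^2}{\sqrt n},
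\]
first when $\ell$ is not an atom of $\tilde R-D$, and then for all $\ell$ by right continuity.

For $q\ge2$ take $\ell=0$. For $q<2$ take $\ell=\pm n^{1/2-1/14}$. By \eqref{smooth}, both $\Pro[|R-\tilde R|>|\ell|]$ and $|\tilde s/s-1|$ are then $O(n^{-1/14})$, as are $|\ell|/\tilde s$ and $B^2/\sqrt n$. In both cases $\Pro[R\le D]$ equals $\Ex\Phi(D/s)$ up to the error stated in the theorem.

It remains to linearize $D$. Taylor's formula and $Pb=b-qm\one$ give
\[
\frac Ds=\frac{x-\langle\alpha,X\rangle+\epsilon_x}{\sigma},\qquad \|\epsilon_x\|_{L^3}\le C\,\frac{1+x^2}{\sqrt n}\le C .
\]
Since $\Phi'((x-y)/\sigma)\le C(1+y^2)/(1+x^2)$ for all $y$, omitting $\epsilon_x$ changes $\Ex\Phi(D/s)$ by at most
\[
\frac C{1+x^2}\,\Ex\big[|\epsilon_x|\,(1+\langle\alpha,X\rangle^2+\epsilon_x^2)\big]\le\frac C{\sqrt n}.
\]
What remains is $\Pro[\sigma N+\langle\alpha,X\rangle\le x]$.
\end{proof}

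\subsection{Proof of the classification for finite $q$}

To construct limit laws we need to modify $\alpha(U)$ while keeping $\sigma(U)$. Put $\beta(U):=\Ex\nabla F/(qm\sqrt n)$. Then $\beta(U)\perp\one$ and $|\beta(U)|\le C$.

\begin{lemma}\label{reflect}
Let $U=U_n\in O(n)$, and let $O=I-2\theta\theta^T$ for unit vectors $\theta=\theta_n\perp\one$. As $n\to\infty$,
\[
\|\alpha(U)-\beta(U)\|_\infty\to0,\qquad \sigma(UO)-\sigma(U)\to0,\qquad |\alpha(UO)-\alpha(U)-(O-I)\beta(U)|\to0 .
\]
\end{lemma}

\begin{proof}
We have $qm\sqrt n\,(\alpha_i-\beta_i)=\Cov(E_i,\partial_iF)-qm$. This is $o(\sqrt n)$ uniformly in $i$, by Lemma \ref{gamma} and \eqref{smooth} with $\delta=n^{-3/14}$.

Since $O$ commutes with $P$, we have $UOPX=Y-2\langle\theta,X\rangle V\theta$. Write $F_U$ for the function $F$ associated with $U$. Lemma \ref{shift} shows that
\[
n^{-1/2}\big(F_{UO}-F_U-\langle(O-I)\Ex\nabla F_U,X\rangle\big)\to0
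\]
in probability. By Lemma \ref{size} these variables have bounded centered fourth moments, so they tend to $0$ in $L^2$. Projecting onto the constants, the linear functions of $X$ and their orthogonal complement gives the last two claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
View $\R^n$ as a subspace of $\ell_2$. Call $(s,a)\in[0,\infty)\times\ell_2$ \emph{admissible} if, along some sequence $U_n$ with $n\to\infty$,
\[
\|\alpha(U_n)-a\|_\infty\to0,\qquad \sigma(U_n)^2+|\alpha(U_n)|^2\to s^2+|a|^2 .
\]
Theorem \ref{B} and Fatou's lemma give $s\ge c$ and $|a|\le C$. Moreover, $W_{U_n}$ converges in law to $sN+\sum_ka_kX_k$. To see this, use Theorem \ref{B}, split off a slowly growing number of terms from $\langle\alpha,X\rangle$, and apply Lindeberg's theorem to the rest. Define
\[
\rho_q:=\sup\{|a|/s:(s,a)\text{ admissible}\}<\infty .
\]

\emph{Necessity.} Permuting the columns of $U$ permutes the entries of $\alpha(U)$ and preserves the law of $W_U$. We may thus assume that $|\alpha_k|$ is non-increasing in $k$, so that $|\alpha_k|\le C/\sqrt k$. Every sequence $(U_n)$ then has a subsequence that produces an admissible pair. By the convergence of types theorem, every $\ell_q$-limit law has the asserted form.

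The even cumulants of order $j\ge4$ of $sN+\sum_ka_kX_k$ are $(j-1)!\sum_ka_k^j$. They determine the non-zero $|a_k|$ up to order. Hence the law determines $|a|/s$, and it is Gaussian only if $a=0$. Together with Lindeberg's theorem and the subsequence argument above, this proves the criterion for normality. Theorem \ref{A} gives the lower bound on $\rho_q$. For $q=2$ we have $F=|PX|^2$, so $\alpha=0$ by symmetry and $\rho_2=0$.

\emph{Sufficiency.} Let $(U_n)$ produce $(s,a)$, and write $\alpha=\alpha(U_n)$ and $\beta=\beta(U_n)$. By Lemma \ref{reflect}, both converge weakly to $a$ in $\ell_2$. Take any $a'\in\ell_2$ with $|a'|<|a|$, and let $y\in\R^n$ be the orthogonal projection of $a'-a$ onto $\one^\perp\subset\R^n$. Then $y\to a'-a$ in $\ell_2$. Consequently, both $|\beta+y|^2-|\beta|^2$ and $|\alpha+y|^2-|\alpha|^2$ tend to $|a'|^2-|a|^2<0$.

An extreme point of $[-1,1]^n\cap\{\one,\alpha,\beta,y\}^\perp$ has at least $n-4$ coordinates equal to $\pm1$. A suitable multiple $z$ of it therefore satisfies $|\beta+y+z|=|\beta|$ and $\|z\|_\infty\to0$. Let $O$ be the reflection exchanging $\beta$ and $\beta+y+z$. It fixes $\one$, so Lemma \ref{reflect} gives $\alpha(U_nO)=\alpha+y+z+o(1)$ in $\ell_2$. This vector tends to $a'$ in the supremum norm, and its squared length is $|\alpha|^2+o(1)$. Hence $(s',a')$ is admissible, where $s'^2=s^2+|a|^2-|a'|^2$.

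As $a'$ varies, $a'/s'$ covers the open ball of radius $|a|/s$. So every coefficient sequence of norm less than $\rho_q$ occurs. By a diagonal argument, a non-degenerate weak limit of $\ell_q$-limit laws is again an $\ell_q$-limit law. This gives the closed ball.
\end{proof}

\subsection{Proof of the classification for the maximum norm}

Let $\cU$ consist of the rows of $U$ and their negatives. Put $Y_u=\langle u,X\rangle$ for $u\in\cU$, and $M_\cB=\max_{u\in\cB}Y_u$ for $\cB\subset\cU$, with $M_\emptyset=-\infty$. Let $M=M_\cU=\|UX\|_\infty$. The main step is the following statement.

\begin{proposition}\label{laplace}
Fix $\varepsilon\in(0,1/2)$ and $x_0>0$. Let $U=U_n\in O(n)$ and $t=t_n$ satisfy $\varepsilon\le\Pro[M\le t]\le1-\varepsilon$. Then there are measures $\nu_n$ on $[0,\infty)$, of bounded total mass and not depending on $x_0$, such that uniformly for $0\le x\le x_0$,
\[
-\log\Pro[M\le t+x]=\int e^{-\lambda x}\,\nu_n(d\lambda)+o(1).
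\]
\end{proposition}

We keep these assumptions until the proposition is proved. If $X'$ is an independent copy of $X$, then $X_i-X_i'$ has the law of $\sqrt{2E_i}\,N$. Jensen's inequality and the rotation invariance of a standard Gaussian vector give $2\Ex M\ge\Ex\|U(X-X')\|_\infty\ge c\sqrt{\log n}$. Together with $\Var M\le4$ and \eqref{tail}, this shows that
\begin{equation}\label{level}
c\sqrt{\log n}\le t\le C\log n .
\end{equation}
A quantity is \emph{negligible}, written $\negl$, if it is $O(t^{-k})$ for every $k$, uniformly in the rows and levels involved. Put
\[
K:=\log t,\qquad \eta:=e^{-K^2/100}.
\]
Note that $e^{-cK^2}$ is negligible for every $c>0$.

\medskip\noindent\textbf{Tilting.}
Let $I_u=\sup_{\lambda\ge0}(\lambda t-\psi(\lambda u))$. Taking $\lambda=1/2$ gives $I_u\ge t/3$. Let
\[
\cR=\{u\in\cU:I_u\le2I_{-u}\}.
\]
The remaining vectors will turn out to be negligible. Write $p_u=\Pro[Y_u>t]$.

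\begin{lemma}\label{tilt}
For $u\in\cR$, the supremum defining $I_u$ is attained at some $\lambda=\lambda_u$. With $\kappa_i=(1-\lambda u_i)^{-1}$ we have
\begin{equation}\label{par}
1/3\le\lambda\le Ct,\qquad c\le\kappa_i\le C\lambda t,\qquad |\kappa-\one|\le C\lambda t,\qquad e^{-I_u}\le Ct^2p_u .
\end{equation}
Uniformly in $x\ge0$,
\begin{equation}\label{one}
\Pro[Y_u>t+x]=p_u\big(e^{-\lambda x}+O(t^{-1/2})\big).
\end{equation}
The density of $Y_u$ on $[t-1/\lambda,\infty)$ is at most $C\lambda p_u$. For $v\in\cU\setminus\{\pm u\}$ and $\ell>0$,
\begin{equation}\label{two}
\Pro\big[Y_u>t-1/\lambda,\ |Y_v-t|\le\ell\big]\le C\ell p_u .
\end{equation}
\end{lemma}

\begin{proof}
For one of $\pm u$, the squares of the positive entries sum to at least $1/2$. For this sign $\psi(\pm\lambda u)\ge\lambda^2/4$, so $\min\{I_u,I_{-u}\}\le t^2$. If $u_i<0$, then also $I_{-u}\le t/|u_i|$. Thus $I_u\le2t\lambda_0$, where $\lambda_0$ is the minimum of $t$ and of the numbers $1/|u_i|$ with $u_i<0$.

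The concave function $\lambda t-\psi(\lambda u)$ tends to $\pm\infty$ at the right end of its domain. As $I_u<\infty$, it has a maximizer $\lambda\ge I_u/t\ge1/3$. The first order condition gives
\begin{equation}\label{foc}
\lambda t=\sum_i\frac{(\kappa_i-1)^2}{\kappa_i},\qquad I_u=\sum_i(\kappa_i-1-\log\kappa_i)\ge c\sum_i\log(1+\lambda^2u_i^2).
\end{equation}

We claim that $\lambda\le C\lambda_0$. Since $\lambda u_i<1$ for all $i$, testing the supremum at $\min\{\lambda,t\}/2$ gives $I_u\ge t\min\{\lambda,t\}/4$. Hence $\min\{\lambda,t\}\le8\lambda_0$, which proves the claim if $\lambda\le t$. If $\lambda>t$, then $t\le8\lambda_0$ and all $|u_i|\le8/t$. By \eqref{foc} and concavity of the logarithm,
\[
2t^2\ge I_u\ge ct^2\log(1+64\lambda^2/t^2).
\]
So $\lambda\le Ct\le C\lambda_0$ in this case too. The claim gives $\lambda\le Ct$ and $\kappa_i\ge c$. The first identity in \eqref{foc} then gives $\kappa_i\le\lambda t+2$ and $c\sqrt t\le|\kappa-\one|\le C\lambda t$.

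Define the probability measure $\Pro_u$ by
\begin{equation}\label{change}
d\Pro=e^{-I_u-\lambda(Y_u-t)}\,d\Pro_u .
\end{equation}
Under $\Pro_u$ we have $E_i=\kappa_i\cE_i$ with independent standard exponentials $\cE_i$. The variable $Y_u$ has mean $t$ and standard deviation $s_u=|\kappa-\one|/\lambda$. By Lemma \ref{lc} and \eqref{lip}, its density at $t+y$ is $g_u(1+O(|y|/s_u))$ for a number $g_u\asymp1/s_u$. Integrating \eqref{change} gives, for $x\ge0$,
\[
\Pro[Y_u>t+x]=\lambda^{-1}e^{-I_u}g_u\big(e^{-\lambda x}+O(1/|\kappa-\one|)\big).
\]
This proves \eqref{one} and $p_u\asymp e^{-I_u}/(\lambda s_u)$. The rest of \eqref{par} and the density bound follow.

If $v\ne\pm u$, then $v\perp u$. Since $\kappa_i\ge c$, the $\Pro_u$-variance of $Y_v-zY_u$ is at least $c$ for every $z\in\R$. So the covariance matrix of $(Y_u,Y_v)$ under $\Pro_u$ has determinant at least $cs_u^2$, and the joint density is at most $C/s_u$. Integrating \eqref{change} gives \eqref{two}.
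\end{proof}

\medskip\noindent\textbf{Neighbourhoods.}
Let $u\in\cR$. Under $\Pro_u$ write
\[
Y_v=Y_v^0+D_v,\qquad Y_v^0=\langle v,\cE-\one\rangle,\qquad D_v=\sum_iv_i(\kappa_i-1)\cE_i .
\]
The family $(Y_v^0)$ has the law that $(Y_v)$ has under $\Pro$. Put
\[
\delta_{uv}^2:=\Ex_uD_v^2=\langle v,\kappa-\one\rangle^2+\sum_iv_i^2(\kappa_i-1)^2,\qquad
\cN(u):=\{v\in\cU:\delta_{uv}>t/K^2\}.
\]
Then $\pm u\in\cN(u)$. Orthogonality gives $\sum_v\delta_{uv}^2=4|\kappa-\one|^2\le C\lambda_u^2t^2$, so
\begin{equation}\label{out}
|\cN(u)|\le C\lambda_u^2K^4\le t^3 .
\end{equation}
For $v\perp u$, the identities $\kappa_i-1=\lambda u_i\kappa_i=\lambda u_i+\lambda^2u_i^2\kappa_i$ and Cauchy--Schwarz give $\delta_{uv}^2\le Ct^8\sum_iu_i^2v_i^2$. Summing over $u$, we find that
\begin{equation}\label{in}
\text{each $v$ belongs to at most $t^7$ of the sets $\cN(u)$.}
\end{equation}
Finally, \eqref{tail} gives $\Pro_u[|D_v|>y\delta_{uv}]\le5e^{-y/2}$. Therefore
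\begin{equation}\label{far}
\Pro_u\big[\max\{Y_v,Y_v^0\}>t/2\big]\le Ce^{-K^2/8},\qquad v\notin\cN(u).
\end{equation}

The next lemma says that a large value of $Y_u$ hardly affects the maximum outside $\cN(u)$.

\begin{lemma}\label{dec}
Let $u\in\cR$, $\cB\subset\cN(u)\setminus\{u\}$, $\cC\subset\cU\setminus\cN(u)$ and $s\ge t$. With $A=\{Y_u>s,\ M_\cB\le s\}$,
\[
\Pro[A]\,\Pro[M_\cC\le s-2\eta]-p_u\negl\le\Pro[A,\ M_\cC\le s]\le\Pro[A]\,\Pro[M_\cC\le s+2\eta]+p_u\negl .
\]
\end{lemma}

\begin{proof}
By \eqref{change} and \eqref{par}, we may work under $\Pro_u$, with $e^{-\lambda(Y_u-t)}1_A$ in place of $1_A$ and with negligible additive errors. Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\eta,\infty)$, and be linear in between. Put
\[
\phi=e^{-\lambda(Y_u-t)_+}\chi(s-Y_u)\,\chi(M_\cB-s),\qquad \Psi=\chi(M_\cC-s'),\quad s'\in\{s-\eta,s\}.
\]
Under $\Pro_u$ every $Y_v$ has variance at least $c$, and hence density at most $C$. So $\phi$ differs from $e^{-\lambda(Y_u-t)}1_A$ by at most $Ct^3\eta$ in $L^1(\Pro_u)$. The two choices of $\Psi$ bound $1_{\{M_\cC\le s\}}$ from below and above.

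We first show that $\phi$ and $\Psi$ are nearly uncorrelated. The derivative of $\phi$ in each $Y_v$, $v\in\cN(u)$, is at most $C/\eta$ in modulus. The derivative of $\Psi$ in $Y_w$, $w\in\cC$, is at most $1/\eta$ in modulus and vanishes outside $\Omega_w=\{Y_w=M_\cC>t/2\}$. The events $\Omega_w$ are almost surely disjoint, so \eqref{far} gives $\sum_w\Pro_u[\Omega_w]^{3/2}\le Ce^{-K^2/16}$. Apply \eqref{cov} in the variables $\cE$. The pair $(v,w)$ enters with the coefficient $c_{vw}=\sum_iv_iw_i\kappa_i^2\omega_i$, and
\[
\sum_w\|c_{vw}\|_{L^4}^2\le C\sum_w\|c_{vw}\|_{L^2}^2\le C\sum_iv_i^2\kappa_i^4\le Ct^8 .
\]
The H\"older and Cauchy--Schwarz inequalities now give
\[
|\Cov_{\Pro_u}(\phi,\Psi)|\le\frac C{\eta^2}\sup_r\sum_{v\in\cN(u)}\sum_{w\in\cC}\|c_{vw}\|_{L^4}\,\Pro_u[\Omega_w]^{3/4}
\le Ct^7\eta^{-2}e^{-K^2/32}=\negl .
\]

It remains to compare the laws of $M_\cC$ under $\Pro_u$ and $\Pro$. At most $Ct^4\eta^{-4}$ elements $w\in\cC$ have $\delta_{uw}>\eta^2$. By \eqref{far}, they all satisfy $Y_w,Y_w^0\le t/2$ outside an event of negligible probability. For each other $w$ we have $\Pro_u[|D_w|>\eta]\le5e^{-1/(2\eta)}$, and by \eqref{level} there are at most $e^{Ct^2}$ of these. So, outside an event of negligible probability,
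\[
\big|\max\{M_\cC,t/2\}-\max\{\textstyle\max_{w\in\cC}Y_w^0,\,t/2\}\big|\le\eta .
\]
Thus $\Ex_u\Psi$ lies between $\Pro[M_\cC\le s-2\eta]$ and $\Pro[M_\cC\le s+2\eta]$, up to a negligible error.
\end{proof}

\begin{proof}[Proof of Proposition \ref{laplace}]
Call $u\in\cR$ \emph{slow} if $\lambda_u\le K$ and \emph{fast} otherwise.

\emph{Step 1: the expected number of exceedances.} Take $s=t+2\eta$, $\cB=\emptyset$ and $\cC=\cU\setminus\cN(u)$ in Lemma \ref{dec}. With probability at least $\varepsilon p_u/2$, we have $Y_u>s$ and every $v$ with $Y_v>s$ lies in $\cN(u)$. If this event occurs for $u$, then at most $|\cN(u)|$ events of this kind occur in total. Taking expectations and using \eqref{out}, we get
\begin{equation}\label{total}
\sum_{u\in\cR}p_u\le Ct^3,\qquad \sum_{u\text{ slow}}p_u\le CK^6 .
\end{equation}
If $u\notin\cR$, then $-u\in\cR$ and $p_u\le e^{-2I_{-u}}\le Ct^2e^{-t/3}p_{-u}$. Together with the density bound of Lemma \ref{tilt}, this gives
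\begin{equation}\label{anti}
\Pro[M_{\cU\setminus\cR}>t]=\negl,\qquad M_\cC\text{ has density at most }Ct^4\text{ on }[t-c/t,\infty)\text{ for }\cC\subset\cR .
\end{equation}

\emph{Step 2: declumping.} Order $\cR$ arbitrarily. Let $\cB(u)$ and $\cC(u)$ be the sets of predecessors of $u$ inside and outside $\cN(u)$, respectively. For $x\ge0$ put $s=t+x$ and
\[
A_u(x)=\{Y_u>s,\ M_{\cB(u)}\le s\}.
\]
Let $G_u^-$ be the probability that $Y_v\le s$ for all predecessors $v$ of $u$, and let $G_u^+$ be the probability that in addition $Y_u\le s$. Both are at least $\varepsilon$. By Lemma \ref{dec}, \eqref{anti} and $\Pro[M_{\cB(u)}>t]\le3t^3e^{-t/2}$,
\[
G_u^--G_u^+=\Pro[A_u(x),\ M_{\cC(u)}\le s]=G_u^-\,\Pro[A_u(x)]+p_u\negl .
\]
Since $p_u$ is negligible, $\log(G_u^-/G_u^+)=\Pro[A_u(x)]+p_u\negl$. The left sides telescope. Using \eqref{total} and \eqref{anti}, we obtain
\begin{equation}\label{poisson}
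-\log\Pro[M\le t+x]=\sum_{u\in\cR}\Pro[A_u(x)]+\negl,\qquad x\ge0 .
\end{equation}
In particular $\sum_{u\in\cR}\Pro[A_u(0)]\le C$.

\emph{Step 3: fast rows do not cluster.} Let $u$ be fast and $v\in\cB(u)$. We bound $\Pro[Y_u>t,Y_v>t]$, and may assume that $v\ne-u$. The vectors $\theta=\lambda_uu$ and $\theta'=\lambda_vv$ are then orthogonal, so $|\theta-\theta'|\ge K$. By \eqref{par}, their entries lie in $[-C,1)$, where $h''\ge c$. Chernoff's bound at $(\theta+\theta')/2$ gives
\[
\Pro[Y_u>t,\ Y_v>t]\le e^{-(I_u+I_v)/2-c|\theta-\theta'|^2}\le Ct^2e^{-cK^2}(p_u+p_v).
\]
By \eqref{out}, \eqref{in} and \eqref{total}, the sum over all such pairs is negligible. So for fast $u$ we may replace $A_u(x)$ by $\{Y_u>t+x\}$ in \eqref{poisson}. It follows that $\sum_{u\text{ fast}}p_u\le C$, and by \eqref{one},
\begin{equation}\label{fast}
\sum_{u\text{ fast}}\Pro[A_u(x)]=\sum_{u\text{ fast}}p_ue^{-\lambda_ux}+o(1).
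\end{equation}

\emph{Step 4: slow rows.} These may cluster, but one change of variables moves a whole cluster. Let $u$ be slow and $0\le x\le x_0$. The set $J=\{i:\lambda_uu_i\ge1/2\}$ has at most $4K^2$ elements, and $\kappa_i\le2$ for $i\notin J$. Put
\[
S_v=Y_v-\sum_{i\in J}v_iE_i,\qquad \Xi_u=\frac1t\sum_{i\in J}E_i .
\]
Under $\Pro_u$, the mean of $S_v$ is at most $4K$ in modulus, and its standard deviation is at most $2$.

Multiplying the $E_i$, $i\in J$, by $1+x/t$ turns $Y_v$ into $(1+x/t)Y_v-(x/t)S_v$. This exceeds $t+x$ exactly when $Y_v>t+xS_v/(t+x)$. The change of variables therefore gives
\[
\Pro[A_u(x)]=(1+x/t)^{|J|}\,\Ex\big[e^{-x\Xi_u}1_{A'}\big],
\]
where $A'$ is defined like $A_u(0)$, but with the threshold $t+xS_v/(t+x)$ for each $Y_v$.

We bound the probability of the symmetric difference of $A'$ and $A_u(0)$. On both events $d\Pro/d\Pro_u\le e^{-I_u}e^{Kx_0|S_u|/t}$, and by \eqref{tail} the last factor is bounded in $L^2(\Pro_u)$. By Cauchy--Schwarz and \eqref{tail}, the part where $|S_v|>\sqrt t$ for some $v\in\cN(u)$ has probability $p_u\negl$.

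On the rest of the symmetric difference, $Y_u>t-x_0/\sqrt t\ge t-1/\lambda_u$, and $|Y_v-t|\le x_0/\sqrt t$ for some $v\in\cN(u)$. The case $v=-u$ is impossible, the case $v=u$ is covered by the density bound of Lemma \ref{tilt}, and the others by \eqref{two}. By \eqref{out}, this part has probability at most $CK^6p_u/\sqrt t$. Since $(1+x/t)^{|J|}=1+O(K^2/t)$, summation with \eqref{total} gives
\begin{equation}\label{slow}
\sum_{u\text{ slow}}\Pro[A_u(x)]=\sum_{u\text{ slow}}\Ex\big[e^{-x\Xi_u}1_{A_u(0)}\big]+O(K^{12}/\sqrt t).
\end{equation}
The sums on the right of \eqref{fast} and \eqref{slow} are Laplace transforms of measures on $[0,\infty)$ of bounded mass. With \eqref{poisson}, this proves the proposition.
\end{proof}

We now return from $X$ to the simplex.

\begin{lemma}\label{transfer}
For every sequence $U=U_n\in O(n)$, $\ \sup_s\big|\Pro[n\|UZ_n\|_\infty\le s]-\Pro[M\le s]\big|\to0$.
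\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1/2)$ and choose $t$ with $\Pro[M\le t]=\varepsilon$. We have $nUZ_n=(UX-\xi w)/\bar E$, where $w=U\one/\sqrt n$ and $\xi=\langle\one,X\rangle/\sqrt n$. At most $t^{12}$ indices satisfy $|w_j|>t^{-6}$. By \eqref{tail}, with probability tending to one they all satisfy $|(UX)_j|+|\xi|\le t/2$. On the other hand, $M=t+O_\Pro(1)$. Together with \eqref{level}, this gives
\[
n\|UZ_n\|_\infty-M=O_\Pro(t^{-6}+tn^{-1/2})=o_\Pro(t^{-5}).
\]
By \eqref{anti}, $\sup_s\Pro[|M-s|\le t^{-5}]\le\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{D}]
By Lemma \ref{transfer} we may work with $M$.

\emph{Necessity.} Suppose that $(M-z_n)/\gamma_n$ converges to a non-degenerate law $G$. Since $\Var M\le4$, the sequence $(\gamma_n)$ is bounded. Let $y$ be a continuity point with $0<G(y)<1$, and apply Proposition \ref{laplace} with $t=z_n+\gamma_ny$. For all but countably many $x>0$,
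\[
-\log G(y+x)=\lim_n\int e^{-\lambda\gamma_nx}\,\nu_n(d\lambda).
\]
The images of $\nu_n$ under $\lambda\mapsto\gamma_n\lambda$ have a vaguely convergent subsequence. As their masses are bounded, the Laplace transforms converge along it for every $x>0$. By right continuity, $-\log G(y+\cdot)$ is a Laplace transform on $(0,\infty)$, and hence completely monotone. Now let $y\downarrow x_*$.

\emph{Sufficiency.} By Bernstein's theorem and $G(\infty)=1$, there is a measure $\nu$ on $(0,\infty)$ with $-\log G(x)=\int e^{-\lambda x}\nu(d\lambda)$ for $x>x_*$. Restrict $\nu$ to $[1/k,k]$, discretize it, and add the term $e^{-k(x-x_*)}$ if $x_*>-\infty$. This exhibits $G$ as a weak limit of laws
\begin{equation}\label{finite}
\exp\Big(-\sum_{i=1}^lw_ie^{-\lambda_ix}\Big),\qquad w_i,\lambda_i>0 .
\end{equation}
By a diagonal argument it suffices to realize \eqref{finite}. After rescaling we may assume that all $\lambda_i>1$.

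Given $\lambda>1$, choose $k\in\mathbb N$ and $0<\vartheta<\pi/4$ with $\cos^k\vartheta=1/\lambda$. Let $O_\lambda$ be the $k$-th Kronecker power of the planar rotation by $\vartheta$. Its diagonal entries equal $1/\lambda$, and all other entries are smaller in modulus. For its $j$-th row $u$ we thus have $Y_u=E_j/\lambda+Y'$, where $Y'$ is independent of $E_j$ and $\Ex e^{\lambda Y'}<\infty$. Hence
\[
e^{\lambda s}\,\Pro[Y_u>s]=\Ex\min\{e^{\lambda s},e^{\lambda Y'}\}\to\Ex e^{\lambda Y'}\qquad(s\to\infty).
\]
For distinct rows $u,v$, all entries of $-u$ and of $(u+v)/2$ are less than $1/\lambda$. So $\Pro[Y_u<-s]$ and $\Pro[Y_u>s,Y_v>s]$ are $o(e^{-\lambda s})$. It follows that $\Pro[\|O_\lambda X\|_\infty>s]\sim c_\lambda e^{-\lambda s}$ for some $c_\lambda>0$.

Let $n_i$ be the size of $O_{\lambda_i}$, and define $t=t_n$ by $\sum_in_iw_ie^{\lambda_it}/c_{\lambda_i}=n$. Let $U_n$ be block diagonal, with $\lfloor w_ie^{\lambda_it}/c_{\lambda_i}\rfloor$ copies of $O_{\lambda_i}$ for each $i$ and one identity block of bounded size. The blocks act on independent variables, so $\Pro[M\le t+x]$ converges to \eqref{finite}.
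\end{proof}

\section{Comparison with the standard position}\label{sec:comp}

In the standard position $U=I$, symmetry forces $\alpha(U)=0$. This is why only the centre of the ball in Theorem \ref{C} appears in \cite{BKPST}. By Theorem \ref{B}, two features of that central limit theorem hold in every position: for fixed finite $q$ the relative fluctuations have order $n^{-1/2}$, and they have a non-degenerate Gaussian component. We have not determined $\rho_q$ for $q\neq2$, and we do not claim that the exponent $1/14$ is optimal.

For $q=\infty$, the Gumbel law of \cite{BKPST} corresponds to a measure $\nu$ with a single atom. Theorem \ref{D} also settles which of the other classical laws can occur.

\begin{cor}
Every Fr\'echet law $\exp(-x^{-a})$, $x>0$, with $a>0$ is an $\ell_\infty$-limit law, and so is the exponential law. The Gaussian law is not. Neither is any law bounded from above, in particular any extreme value law of Weibull type.
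\end{cor}

\begin{proof}
The functions $x^{-a}$ and $-\log(1-e^{-x})=\sum_{k\ge1}e^{-kx}/k$ are completely monotone on $(0,\infty)$. On the other hand, the Laplace transform of a non-zero measure is bounded below by $ce^{-Cx}$ for large $x$. So the upper tail of an $\ell_\infty$-limit law cannot decay faster than exponentially.
\end{proof}

\end{document}
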